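# Every VC Class Is Robustly Learnable When Attackers Can Select but Not Fabricate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who knows the test point and fabricates correctly labeled examples can defeat every learner, even for linear classifiers in the plane. We study an attacker who cannot fabricate. It owns $t$ genuine i.i.d. examples and, after seeing the test point, chooses which of them to mix into $m$ honest examples.

We show that finite VC dimension characterizes robust learnability in this model. For every fixed ratio $t/m$, however large, the probability that the test point can be attacked is $m^{-1+o(1)}$. The price is exponential in the VC dimension $d$. For $t\ge m$, a sample of size $(1+t/m)^{O(d)}$ gives a small constant rate, and this is optimal for partial concept classes. We also locate the point at which the price appears. Bagging needs only $O(d)$ examples when $t/m$ is below a small multiple of $1/\sqrt d$. Once $t/m$ exceeds this by a polylogarithmic factor, linear classifiers need superpolynomially many examples, even on a mixture of two Gaussians.

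## 1 Introduction

In a targeted poisoning attack, the attacker modifies the training set to cause a mistake on one chosen test point. Blum, Hanneke, Qian and Shao (2021) showed that correct labels give little protection against such attacks; see also Chapter 10 of Shao (2024). An attacker who adds $t$ correctly labeled points of its own design to $m$ honest examples can attack a fraction $\Omega(\min\{1,dt/m\})$ of the test points, for some class of VC dimension $d$. If the attacker contributes a fixed share of the data, no amount of data drives this fraction to zero.

These attacks need invented instances. Many data providers cannot invent records, because records are signed or audited. They can still decide which records to hand over. The last chapter of Shao (2024) singles out such providers and asks which restrictions on an attacker make robustness possible. We formalize this example and study the following question.

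> **Which classes are robustly learnable, and at what cost, when the attacker can only select among genuine examples?**

Selection is a real power. The attacker has $2^t$ training sets to choose from, and it chooses anew for each test point. When $t$ is comparable to $m$, defenses that rely on most data blocks being untouched give no guarantee. We show that every VC class is nevertheless learnable, and we bound the cost from both sides.

**Related work.** For attackers with a budget of $t$ arbitrary changes, Gao, Karbasi and Mahmoody (2021) proved learnability when $t=o(m)$. Hanneke et al. (2022) determined the optimal rate $\Theta(\min\{1,dt/m\})$. Defenses in this line vote over blocks or bags of data (Levine and Feizi, 2021; Jia, Cao and Gong, 2021).

The closest attacker to ours is the $p$-resetting attacker of Mahloujifar, Diochnos and Mahmoody (2018), which can only force examples to be redrawn. They show that it can increase the targeted error. Zhang, Cheng and Conitzer (2019) study selective reporting in hypothesis testing. The monotone adversary of Larsen, Pabbaraju and Shetty (2026) fabricates correctly labeled points but does not see the test point. Blanc and Valiant (2025) use subsampling to reduce adaptive adversaries to oblivious ones.

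Our main learner counts shattered sets. This idea appears in active learning (Hanneke, 2012), in the disambiguation of partial classes (Alon et al., 2021), and in sequential prediction with abstention (Goel et al., 2023; Edelman and Goel, 2026; Yu and Blanchard, 2026). Our learner cannot abstain. The new ingredient is a polynomial weighting over subsampling rates, which makes the count stable under selection.

**Notation.** A sample is a multiset of labeled examples whose occurrences are treated as distinct. We write $B-i$ and $B+z$ for deleting and adding one example. The random subsample $B_s$ keeps each element of $B$ independently with probability $s$. We make the usual measurability assumptions.

## 2 Problem setup and summary of results

Let $\mathcal H\subseteq\{0,1,\star\}^{\mathcal X}$ be a class of VC dimension $d\ge1$. The value $\star$ means "undefined" and counts as an error. Shattering refers to the labels $0$ and $1$ only. Ordinary classes never use $\star$; the others are the *partial classes* of Alon et al. (2021).

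For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, let $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)$. We call $\mathcal D$ realizable if some $h\in\mathcal H$ has zero error.

An honest sample $S\sim\mathcal D^m$, a *pool* $P\sim\mathcal D^t$ and a test example $(x,y)\sim\mathcal D$ are drawn independently. A *selective attacker* sees all three and discloses a subset $A\subseteq P$. The learner receives the unordered multiset $S\cup A$. Throughout,
$$\eta=t/m,\qquad q=1+\eta,\qquad n=m+t .$$

**Definition 1 (attackable rate).** For a possibly randomized learner $\mathcal A$,
$$\mathrm{atk}(\mathcal A,\mathcal D)=\mathbb E_{S,P,(x,y)}\Big[\max_{A\subseteq P}\ \Pr_{\mathcal A}\big(\mathcal A(S\cup A,x)\ne y\big)\Big].$$

**Definition 2 (robust learnability).** A class is *robustly learnable under selective attack* if the following holds for every constant $c>0$. With $t=\lceil cm\rceil$, there are learners whose attackable rate tends to $0$ as $m\to\infty$, uniformly over realizable distributions.

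We will use the one-inclusion predictor. It is deterministic, and its expected error on $b$ realizable i.i.d. examples is at most $d/(b+1)$ (Haussler, Littlestone and Warmuth, 1994; Alon et al., 2021, for partial classes).

**Main results.**

- In Section 3, we prove that a class is robustly learnable under selective attack if and only if its VC dimension is finite. We also prove that the exponential dependence on $d$ is optimal for partial classes.
- In Section 4, we show that bagging has rate $O(d/m+d\eta^2)$. Against fabrication, the optimal dependence is $d\eta$.
- In Section 5, we show that SVM has rate $O(dq^{d+1}/m)$ in $\mathbb R^d$. For $\eta\le1$, every learner for linear classifiers needs $\exp(\Omega((\eta^2d)^{1/3}))$ examples.
- In Section 6, we show that trusted unlabeled data removes the exponential cost for ordinary classes, even against unlimited clean-label fabrication.

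| Worst case over classes of VC dimension $d$ | Fabrication (known) | Selection (this paper) |
|---|---|---|
| Rate as $m\to\infty$, with $d,\eta$ fixed | $\Theta(\min\{1,d\eta\})$ | $m^{-1+o(1)}$ |
| Largest $\eta$ allowing a small constant rate with $\mathrm{poly}(d)$ examples | $\Theta(1/d)$ | $\tilde\Theta(1/\sqrt d)$ |
| Largest $t$ allowing a vanishing rate, with $d$ fixed | $o(m)$ | $m^{1+\Theta(1/d)}$ (†) |
| Examples needed for a small constant rate, $\eta\ge1$ | no finite number | $q^{\Theta(d)}$ (†) |

*Table 1. Summary of results for large $d$. In the entries marked (†), the learning guarantee holds for all classes, and the matching impossibility result uses a partial class.*

## 3 Every VC class is robustly learnable

### 3.1 The algorithm

A pair $(U,R)$ of disjoint samples is a *cube* if every $0/1$ labeling of the instances of $U$ is realized by some $h\in\mathcal H$ that is correct on $R$. In particular, $(\emptyset,R)$ is a cube exactly when $R$ is realizable.

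Fix an integer $p\ge2$. For subsets $V,B$ of a sample, define
$$G_{x,y}(V,B)=\sum_{U\subseteq V}\int_0^1 s^{\,p+|U|-1}\,\Pr\Big[\big(U,\ (B\setminus U)_s+(x,y)\big)\text{ is a cube}\Big]\,ds .$$

**Algorithm 1 (cube voting).** Given a training set $T$ and an instance $x$, predict the label $y$ with the larger score $G_{x,y}(T,T)$. Break ties arbitrarily.

**Theorem 1.** *Let $k\ge2$ be an integer and $p=kd$. For all $m\ge1$, $t\ge0$ and every distribution $\mathcal D$, Algorithm 1 satisfies*
$$\mathrm{atk}\le 17(k+2)\,q^{2(k+2)d}\Big(\mathrm{OPT}+\frac{kd}{m}\Big)^{k/(k+1)} .$$

**Proof sketch.** The function $G$ increases in its first argument and decreases in its second. So all $2^t$ training sets can be compared at once with $S$ and $S\cup P$.

Deleting a random example from a set of size $j$ raises the expected ratio of the wrong score to the right score by a factor of at most $1+O(p+d)/j$. Hence selection gains the attacker at most a factor $q^{O(p+d)}$.

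On the full sample, a cube that supports the wrong label either extends to a larger cube or is destroyed by the right label. Both events are rare by a leave-one-out argument. Appendix A contains the proof.

Consider the realizable case. With $k=2$, the rate is at most $68\,q^{8d}(2d/m)^{2/3}$. Thus $O(d\,q^{12d}\varepsilon^{-3/2})$ examples give rate $\varepsilon$. The same bound tends to zero whenever $t\le m^{1+1/(13d)}$, so the attacker may own almost all of the data. For fixed $d$ and $q$, the choice $k=\lceil\sqrt{\ln m}\rceil$ gives rate $e^{O(\sqrt{\ln m})}/m$.

Conversely, the attacker may disclose nothing. So robust learnability implies PAC learnability, which requires finite VC dimension.

**Corollary 1.** *A class is robustly learnable under selective attack if and only if its VC dimension is finite.*

### 3.2 Lower bound

**Theorem 2.** *For every $d$ there is a partial class of VC dimension at most $d$ with the following property. Let*
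$$\Gamma=\Big(1+\frac{\eta^2}{32(\eta+8)}\Big)^{d/4},$$
*and suppose $\Gamma\ge16$. Then every learner has, on some realizable distribution,*
$$\mathrm{atk}\ge\frac18\min\Big\{1,\ \frac{\Gamma}{16(m+t)}\Big\}.$$

**Proof sketch.** Each instance carries noisy advice about the labels of the other instances. The advice in any $d+1$ examples excludes one labeling of them, which bounds the VC dimension. On the other hand, flipping the label of the test point changes the probability of another example by only a bounded factor. The attacker can therefore imitate the flipped world by rejection sampling from its pool. See Appendices B and C.

For $\eta\ge1$ we have $\Gamma=q^{\Omega(d)}$. Together with Theorem 1, this shows that for large $d$ the worst-case sample size for rate $1/10$ is $q^{\Theta(d)}$.

If $d\ge8$ is fixed and $t\ge m^{1+9/d}$, the bound equals $1/8$ for all large $m$. So the critical pool size is $m^{1+\Theta(1/d)}$.

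## 4 Results for attackers with a small pool

When $\eta$ is small, bagging (Breiman, 1996) makes any learner robust.

**Algorithm 2 (bagging).** Fix a deterministic base learner $\mathcal L$ and a bag size $b$. Given $T$ and $x$, predict the majority of $\mathcal L(B,x)$ over all $b$-element subsets $B\subseteq T$.

**Theorem 3.** *Let $\mathrm{err}_b$ be the expected error of $\mathcal L$ on $b$ i.i.d. examples from an arbitrary distribution $\mathcal D$. If $m\ge8b$, then Algorithm 2 satisfies*
$$\mathrm{atk}\le16\,e^{3b\eta^2}\,\mathrm{err}_b .$$
*In particular, take the one-inclusion predictor and $b=\lfloor\min\{m/8,\eta^{-2}\}\rfloor$. Then $\mathrm{atk}=O(d/m+d\eta^2)$ on every realizable distribution.*

**Proof sketch.** We expand the fraction of erring bags into its Hoeffding components. The attacker can only choose among terms evaluated at random points, and the $L^2$ norms of the components control these terms. Orthogonality then replaces $b\eta$ by $b\eta^2$. Appendix D contains the proof.

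## 5 Linear hypothesis class

### 5.1 SVM is robust without a margin

Call an example of a sample *pivotal* if deleting it changes the learner's output predictor.

**Theorem 4.** *Suppose that a deterministic learner is consistent and has at most $r$ pivotal examples on every realizable sample. Then $\mathrm{atk}\le r q^{r}/(m+1)$ on every realizable distribution.*

**Proof.** The counting follows Clarkson and Shor (1989). If the test point is attackable, choose an inclusion-minimal successful set $A\subseteq P$. Every element of $A$ is pivotal in $S\cup A$.

Now fix $j$ pool positions and let $A$ be their examples. An error on $(x,y)$ makes $(x,y)$ pivotal in $(S\cup A)+(x,y)$. By exchangeability, an error has probability at most $r/(m+j+1)$.

Given $(x,y)$ and the multiset $S\cup A$, the set $A$ is a uniform $j$-subset. So it consists of pivotal examples with probability at most $\binom rj/\binom{m+j}{j}$. A union bound gives
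$$\mathrm{atk}\le\frac r{m+1}\sum_j\binom rj\frac{\binom tj}{\binom{m+j}j}\le\frac r{m+1}\sum_j\binom rj\eta^j=\frac{rq^r}{m+1}.\qquad\blacksquare$$

Hard-margin SVM in $\mathbb R^d$ is a stable compression scheme of size $d+1$ (Bousquet et al., 2020). That is, every realizable sample contains at most $d+1$ examples such that deleting any other example leaves the output unchanged. So Theorem 4 applies with $r=d+1$.

Stable compression cannot give the exponent $O(d)$ for all classes, since it may require size $\Omega(d^2)$ (Hanneke and Shaeiri, 2026).

### 5.2 Lower bound

**Theorem 5.** *Let $\mathcal H=\{x\mapsto\mathbf 1[\langle v,x\rangle\ge0]:v\in\mathbb R^d\}$. Suppose that $\eta\le1$ and $\rho:=(\eta\sqrt d/144)^{1/3}\ge2$. Then every learner has, on some realizable distribution,*
$$\mathrm{atk}\ge\frac18\min\Big\{1,\ \frac{e^{\rho^2/2}}{32m}\Big\}.$$
*When the minimum equals $1$, the marginal of this distribution is a mixture of two spherical Gaussians.*

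**Proof sketch.** The Gaussians are centered at $\pm v$. Following the reflection idea of Blum et al. (2021), we reflect $v$ in the hyperplane orthogonal to the test point. This flips the test label. In high dimension it moves $v$ so little that selection can imitate the move. See Appendix E.

A larger pool only helps the attacker, so the bound for $\eta=1$ also holds for $\eta>1$.

Theorems 3 and 5 identify a threshold. If $\eta$ is below a small multiple of $1/\sqrt d$, then $O(d)$ examples give rate $1/10$ for every class. If $\eta=\omega(\log^{3/2}d/\sqrt d)$, then no polynomial number of examples suffices for linear classifiers.

## 6 Trusted unlabeled data

Both lower bounds hide the marginal distribution from the learner. For ordinary classes, removing this uncertainty removes the exponential cost.

**Theorem 6.** *Let $\mathcal H$ be an ordinary class and let $\mathcal D$ be realized by $h^*\in\mathcal H$. Suppose that the learner separately receives $m$ independent unlabeled instances, which the attacker sees but cannot alter. Then some learner has attackable rate $O(d^2\log(2m)/m)$, even if the attacker may add any finite set of examples labeled by $h^*$.*

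**Proof.** Let $r=\lceil(d+1)\log_2(2m+1)\rceil$. The learner labels the unlabeled instances with any $g\in\mathcal H$ that is consistent with its training set. It splits them into $4r$ fixed blocks of size $\lfloor m/(4r)\rfloor$. It returns the majority of the one-inclusion predictors trained on these blocks.

Consider the event that some hypothesis consistent with $S$ mislabels at least $r$ of the unlabeled instances. By symmetrization and Sauer's lemma, its probability is at most $(2m+1)^d2^{-r}\le1/m$.

Outside this event, every attack affects fewer than $r$ blocks. A wrong majority then requires at least $r$ blocks to err at $x$ under their true labels. By Markov's inequality, this has probability at most $4d/(\lfloor m/(4r)\rfloor+1)\le16dr/m$. $\blacksquare$

## 7 Discussion and future directions

Forbidding fabrication restores the VC characterization of learnability, but it does not restore polynomial sample complexity. Several questions remain open.

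- For ordinary classes and constant $\eta$, our bounds on the sample size are $e^{\Omega(d^{1/3})}$ and $e^{O(d)}$. We have matched the upper bound only for partial classes.
- For $d^{-1/2}\ll\eta\ll1$, Theorem 2 has exponent $\eta^2d$, while Theorem 1 has exponent $\eta d$.
- We have not determined whether the factor $m^{o(1)}$ in Theorem 1 can be removed while keeping the factor $q^{O(d)}$.
- Algorithm 1 is not computationally efficient.

## Appendix A. Proof of Theorem 1

Cubes have three properties, each immediate from the definition.

- **(C1)** If $(U,R)$ is a cube, then $|U|\le d$.
- **(C2)** A cube remains a cube if we delete an element of $U$ or $R$, or move an element from $U$ to $R$.
- **(C3)** If $(U,R+(x,0))$ and $(U,R+(x,1))$ are cubes, then so is $(U+(x,y),R)$ for either label $y$.

By (C2), $G_{x,y}(V,B)$ is nondecreasing in $V$ and nonincreasing in $B$.

We also use the Margulis–Russo formula. For any event $\mathcal E$ determined by $B_s$,
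$$\frac{d}{ds}\Pr[\mathcal E]=\sum_{i\in B}\big(\Pr[\mathcal E\mid i\in B_s]-\Pr[\mathcal E\mid i\notin B_s]\big).\tag{1}$$

Let $K=q^{2p+4d}$.

**Lemma 1.** *Fix a sample $W$ of size $n$ and an example $(x,y)$ with $G_{x,y}(W,W)>0$. If $S$ is a uniform $m$-subset of $W$, then*
$$\mathbb E\,\frac{G_{x,1-y}(W,S)}{G_{x,y}(S,W)}\le K\,\frac{G_{x,1-y}(W,W)}{G_{x,y}(W,W)} .$$

**Proof.** For $B\subseteq W$, put $L(B)=G_{x,1-y}(W,B)$ and $N(B)=G_{x,y}(B,W)$.

*The denominator.* Write $N(B)=\sum_{U\subseteq B}g(U)$, where $g$ does not depend on $B$. By (C2) and $s\le1$, we have $g(U)\le g(U-i)$ for $i\in U$. Hence $g(\emptyset)>0$ and $N$ is positive. The same inequality and (C1) give
$$N(B)\le2N(B-i),\qquad \sum_{i\in B}\big(N(B)-N(B-i)\big)=\sum_{U\subseteq B}|U|\,g(U)\le d\,N(B).\tag{2}$$

*The numerator.* Fix $U\subseteq W$ with $|U|\le d$, and let $a=p+|U|$. Let $\psi_B(s)$ be the probability that $(U,(B\setminus U)_s+(x,1-y))$ is a cube. Formula (1) gives
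$$\sum_{i\in B}(\psi_{B-i}-\psi_B)=-s\,\psi_B'.$$
Integration by parts gives
$$\int_0^1s^{a-1}(-s\,\psi_B')\,ds\le a\int_0^1s^{a-1}\psi_B\,ds .$$
Summing over $U$,
$$\sum_{i\in B}\big(L(B-i)-L(B)\big)\le(p+d)\,L(B).\tag{3}$$

*The ratio.* We have
$$\frac{L(B-i)}{N(B-i)}-\frac{L(B)}{N(B)}=\frac{L(B-i)-L(B)}{N(B-i)}+\frac{L(B)}{N(B)}\cdot\frac{N(B)-N(B-i)}{N(B-i)} .$$
Both terms are nonnegative. By (2) and (3), their sum over $i\in B$ is at most $(2p+4d)L(B)/N(B)$.

So deleting a uniform element of $B$ multiplies the ratio, in expectation, by at most $1+(2p+4d)/|B|$. We obtain $S$ from $W$ by $n-m$ such deletions, and
$$\prod_{j=m+1}^n\Big(1+\frac{2p+4d}{j}\Big)\le(n/m)^{2p+4d}=K.\qquad\blacksquare$$

**Lemma 2.** *Let $Q=((x_i,y_i))_{i=1}^{n+1}$ be any sample. Let $\ell$ be the least number of errors of a hypothesis in $\mathcal H$ on $Q$, and let $\nu=(\ell+p)/(n+1)$. Put*
$$r_i=G_{x_i,y_i}(Q-i,Q-i),\qquad w_i=G_{x_i,1-y_i}(Q-i,Q-i).$$
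*Reading the minimum as $1$ when $r_i=0$,*
$$\frac1{n+1}\sum_i\min\Big\{1,\frac{Kw_i}{r_i}\Big\}\le3e\,(k+2)(K+1)\,\nu^{k/(k+1)} .$$

**Proof.** For $U\subseteq Q$, let $\phi_U(s)$ be the probability that $(U,(Q\setminus U)_s)$ is a cube. For $i\notin U$, let $\phi^0_{U,i}$ and $\phi^1_{U,i}$ be this probability given that $i$ is omitted and kept, respectively. Then $\phi^1_{U,i}\le\phi_U\le\phi^0_{U,i}$, and
$$r_i=\sum_{U\not\ni i}\int_0^1s^{p+|U|-1}\phi^1_{U,i}\,ds .$$

Define
$$F(s)=\sum_Us^{|U|}\phi_U(s),\qquad Z=\int_0^1s^{p-1}F(s)\,ds .$$
A subsample that avoids the $\ell$ errors of a best hypothesis is realizable. Thus $F(s)\ge(1-s)^\ell$, and
$$Z\ge\frac{(p-1)!}{(\ell+1)\cdots(\ell+p)}\ge\frac{(p-1)!}{(\nu(n+1))^p}.\tag{4}$$

*Step 1: bounding the wrong score.* Let $R\subseteq (Q\setminus U)-i$, and suppose $(U,R+(x_i,1-y_i))$ is a cube. If $(U,R+i)$ is also a cube, then $(U+i,R)$ is a cube by (C3). Otherwise, $(U,R)$ is a cube while $(U,R+i)$ is not. Therefore
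$$w_i\le c_i:=\sum_{U\not\ni i}\int_0^1s^{p+|U|-1}\big(\phi_{U+i}+\phi^0_{U,i}-\phi^1_{U,i}\big)\,ds .$$
Moreover,
$$Z=\sum_{U\not\ni i}\int_0^1s^{p+|U|-1}(\phi_U+s\,\phi_{U+i})\,ds\le r_i+c_i .$$
Checking the cases $Kc_i\ge r_i$ and $Kc_i<r_i$ separately, we obtain
$$\min\Big\{1,\frac{Kw_i}{r_i}\Big\}\le\frac{(K+1)c_i}{r_i+c_i}\le\frac{(K+1)c_i}{Z}.\tag{5}$$

*Step 2: summing over $i$.* By (1), $\sum_{i\notin U}(\phi^0_{U,i}-\phi^1_{U,i})=-\phi_U'$. We integrate by parts, using $p\ge2$ at the endpoint $0$, and apply (C1):
$$\sum_ic_i=\sum_U\int_0^1\Big(|U|\,s^{p+|U|-2}\phi_U-s^{p+|U|-1}\phi_U'\Big)ds\le(p+2d)\int_0^1s^{p-2}F\,ds.\tag{6}$$

*Step 3: small subsampling rates contribute little.* Let $\sigma=(d/e)\,\nu^{-k/(k+1)}$. If $\sigma<d$, the bound in the lemma exceeds $1$ and there is nothing to prove. So assume $\sigma\ge d$, and set $s_0=\sigma/(n+1)$.

For $s\le\min\{s_0,1\}$,
$$F(s)\le\sum_{j\le d}\frac{\sigma^j}{j!}\le\Big(\frac{e\sigma}d\Big)^d=\nu^{-p/(k+1)} .$$
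By (4), and since $\sigma\nu=(d/e)\,\nu^{1/(k+1)}$,
$$\frac1Z\int_0^{\min\{s_0,1\}}s^{p-2}F\,ds\le\frac1{s_0}\cdot\frac{\nu^{-p/(k+1)}(\sigma\nu)^p}{(p-1)\,(p-1)!}=\frac1{s_0}\cdot\frac{(d/e)^p}{(p-1)\,(p-1)!}\le\frac2{s_0}.$$
The last step uses $(d/e)^p\le(p/e)^p\le p!$.

The range $s>s_0$ contributes at most $Z/s_0$ to the integral. Hence $\int_0^1s^{p-2}F\,ds\le3Z/s_0$.

By (5) and (6), the average in the lemma is at most $3(K+1)(p+2d)/\sigma$. This equals the stated bound. $\blacksquare$

**Proof of Theorem 1.** Let $W=S\cup P$. If Algorithm 1 errs on a training set $T$ with $S\subseteq T\subseteq W$, then monotonicity gives
$$G_{x,1-y}(W,S)\ge G_{x,1-y}(T,T)\ge G_{x,y}(T,T)\ge G_{x,y}(S,W).$$

Condition on the multiset $Q=W+(x,y)$. The test index $i$ is uniform, and $S$ is a uniform $m$-subset of $Q-i$. By Lemma 1 and Markov's inequality, example $i$ is attackable with probability at most $\min\{1,Kw_i/r_i\}$.

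Now apply Lemma 2 and average over $Q$. We have $\mathbb E\,\nu\le\mathrm{OPT}+kd/m$. Jensen's inequality and $3e(K+1)\le17K$ finish the proof. $\blacksquare$

## Appendix B. Imitating one distribution by selecting from another

Let $t\ge1$ and $\lambda=1+\eta/8$. For distributions $\mathcal D,\mathcal D'$ on labeled examples, define
$$\Delta(\mathcal D'\|\mathcal D)=\sup_{\mathcal E}\big(\mathcal D'(\mathcal E)-\lambda\mathcal D(\mathcal E)\big).$$
This is the mass of the measure $(\mathcal D'-\lambda\mathcal D)_+$.

Fix a learner $\mathcal A$, extended arbitrarily to all samples. Let $a_{\mathcal D}(x,y)$ be the expression in Definition 1 with the test example fixed to $(x,y)$.

**Lemma 3.** *If $\Delta(\mathcal D'\|\mathcal D)$ and $\Delta(\mathcal D\|\mathcal D')$ are both at most $1/(8m)$, then for all $(x,y)$,*
$$a_{\mathcal D}(x,y)+a_{\mathcal D'}(x,1-y)\ge\tfrac12 .$$

**Proof.** Let $C=\min\{\mathcal D,\mathcal D'\}$, $E=\mathcal D-C$ and $E'=\mathcal D'-C$. The last two measures have the same mass $\tau$. A draw from a measure means a draw from its normalization.

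Build a sample $T$ from $m$ independent slots. With probability $1-\tau$, a slot holds one draw from $C$. Otherwise it holds independent draws from $E$ and $E'$. The law of $T$ is symmetric in $\mathcal D$ and $\mathcal D'$. Removing the $E'$-draws leaves a sample $S\sim\mathcal D^m$.

Write $E'=E_1+E_2$, where
$$E_1=\min\{E',(\lambda-1)\mathcal D\},\qquad E_2=(\mathcal D'-\lambda\mathcal D)_+ .$$
With probability at least $7/8$, no slot uses $E_2$.

Let $\tau_1$ be the mass of $E_1$. Take an independent i.i.d. stream from $\mathcal D$, and mark each element $z$ with probability $\frac1{\lambda-1}\frac{dE_1}{d\mathcal D}(z)$. The marked elements are independent draws from $E_1$, and they occur at rate $\tau_1/(\lambda-1)$. Use them as the $E_1$-draws of $T$.

The number of $E_1$-draws is independent of the stream and has mean $m\tau_1$. So the expected length of stream consumed is at most $m(\lambda-1)=t/8$.

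Let $P$ be the first $t$ elements of the stream, which are independent of $S$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $T=S\cup A$ for some $A\subseteq P$. Hence
$$a_{\mathcal D}(x,y)\ge\Pr[\mathcal A(T,x)\ne y]-\tfrac14 .$$
By symmetry, $a_{\mathcal D'}(x,1-y)\ge\Pr[\mathcal A(T,x)=y]-\frac14$. Adding the two inequalities proves the lemma. $\blacksquare$

## Appendix C. Proof of Theorem 2

**The class.** The instances are a special point $\circ$ and the pairs $(i,u)\in[N]\times\{0,1\}^N$, for all $N\ge1$. Let $r=d+1$.

Consider a finite labeled set of such pairs with a common $N$. Call it *coherent* if its indices $i$ are distinct and every $r$ of its examples $((i_a,u_a),y_a)$ satisfy
$$\#\{(a,b):a\ne b,\ u_a(i_b)\ne y_b\}<rd/2.\tag{7}$$

Each coherent set defines one hypothesis. It agrees with that set, labels $\circ$ by $0$, and is undefined elsewhere.

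Complementing $r$ labels changes the count in (7) from $c$ to $rd-c$. So a labeling of $r$ pairs and its complement cannot both be realized. Since $\circ$ is never labeled $1$, the VC dimension is at most $d$.

**Auxiliary distributions.** Set
$$\alpha=\min\Big\{1,\frac{\Gamma}{16n}\Big\},\qquad M=\lceil8(\alpha n+1)^2\rceil,\qquad N=\max\{8m,\ 36M^2\}.$$
Since $\Gamma\ge16$, we have $\alpha n+1\le\Gamma/8$. Hence $M\le\Gamma^2/6$.

For $v\in\{0,1\}^N$, let $\mu_v$ be the law of the following example, which uses randomized response (Warner, 1965). Draw $i\in[N]$ uniformly. Let $u(i)$ be a fair bit. Independently for each $j\ne i$, let $u(j)=v_j$ with probability $\lambda/(1+\lambda)$. The instance is $(i,u)$ and the label is $v_i$. Put
$$\mathcal D_v=(1-\alpha)\delta_{(\circ,0)}+\alpha\mu_v .$$

**The attack.** Let $v'$ be $v$ with coordinate $i$ flipped. The distributions $\mathcal D_v$ and $\mathcal D_{v'}$ are within a factor $\lambda$ of each other, except on examples with index $i$. These have mass at most $1/N\le1/(8m)$, so Lemma 3 applies.

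Draw $v$ uniformly and a test example from $\mu_v$. The map $(v,(i,u))\mapsto(v',(i,u))$ preserves the joint law of $v$ and the test instance, and it flips the label. Lemma 3 therefore gives
$$\mathbb E_v\,\mathbb E_{(x,y)\sim\mu_v}\,a_{\mathcal D_v}(x,y)\ge\tfrac14.\tag{8}$$

**Passing to a realizable distribution.** Draw $Q\sim\mu_v^M$ and let
$$\mathcal D_Q=(1-\alpha)\delta_{(\circ,0)}+\alpha\,\mathrm{Unif}(Q).$$
Let $\beta(Q)$ be the attackable rate under $\mathcal D_Q$, given that the test instance is not $\circ$.

Draws from $\mathcal D_Q$ can be coupled to equal draws from $\mathcal D_v$ unless some member of $Q$ is used twice. Among the $n$ training draws and the test draw, this happens with probability at most $(\alpha n+1)^2/(2M)\le1/16$. By (8), $\mathbb E\,\beta(Q)\ge3/16$.

It remains to check coherence. Two indices in $Q$ coincide with probability at most $M^2/N\le1/36$. Given distinct indices, the count in (7) is binomial with $rd$ trials and success probability $1/(1+\lambda)$. By the Chernoff bound, it reaches $rd/2$ with probability at most
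$$\Big(\frac{4\lambda}{(1+\lambda)^2}\Big)^{rd/2}=\Gamma^{-2r}.$$
A union bound over the $r$-subsets of $Q$ gives $(M/\Gamma^2)^r\le1/36$.

So $Q$ is incoherent with probability less than $1/16$. Consequently, some coherent $Q$ has $\beta(Q)\ge1/8$. Its distribution $\mathcal D_Q$ is realizable and has attackable rate at least $\alpha/8$. $\blacksquare$

## Appendix D. Proof of Theorem 3

Fix $(x,y)$ and let $f(B)=\mathbf 1[\mathcal L(B,x)\ne y]$ for $|B|=b$. All norms below are $L^2$ norms.

The decomposition of Hoeffding (1948) writes $f(B)=\sum_{J\subseteq B}f_{|J|}(J)$. Each $f_j$ is symmetric and has mean zero in each argument. Terms with different index sets are therefore orthogonal, and
$$\mathbb E f=\|f\|^2=\sum_j\binom bj\|f_j\|^2 .$$

The fraction of bags of $T$ that err is
$$\sum_j\frac{\binom bj}{\binom{|T|}j}\sum_{J\subseteq T,\ |J|=j}f_j(J).$$
For every $T=S\cup A$ with $A\subseteq P$, this is at most
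$$Y:=\sum_{i+l\le b}\frac{\binom b{i+l}}{\binom m{i+l}}\sum_{I\subseteq P,\ |I|=i}\ \Big|\sum_{J\subseteq S,\ |J|=l}f_{i+l}(I\cup J)\Big| .$$
By orthogonality, each innermost sum has norm $\binom ml^{1/2}\|f_{i+l}\|$.

Let $\theta=t/(m-b)\le8\eta/7$. Then
$$\frac{\binom ti\binom ml}{\binom m{i+l}}=\binom{i+l}l\frac{\binom ti}{\binom{m-l}i}\le\binom{i+l}l\theta^i .$$
The triangle inequality gives $\|Y\|\le\sum_lY_l$, where
$$Y_l=\binom ml^{-1/2}\sum_i\binom b{i+l}\binom{i+l}l\theta^i\,\|f_{i+l}\| .$$Apply Cauchy–Schwarz, together with $\binom b{i+l}\binom{i+l}l=\binom bl\binom{b-l}i$ and $\binom{i+l}l\le2^{i+l}$:
$$Y_l^2\le\|f\|^2\,\frac{\binom bl}{\binom ml}\,2^l\sum_i\binom{b-l}i(2\theta^2)^i\le\|f\|^2\,4^{-l}e^{2b\theta^2}.$$
The last step uses $m\ge8b$. Summing over $l$ gives $\|Y\|\le2e^{b\theta^2}\|f\|$.

A successful attack requires $Y\ge1/2$. This has probability at most
$$4\|Y\|^2\le16e^{2b\theta^2}\,\mathbb Ef\le16e^{3b\eta^2}\,\mathbb Ef .$$
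Averaging over $(x,y)$ proves the first claim.

For the second claim, the stated bag size satisfies $b\eta^2\le1$ and $d/(b+1)\le d\max\{8/m,\eta^2\}$. $\blacksquare$

## Appendix E. Proof of Theorem 5

**The distributions.** Let $\alpha=\min\{1,e^{\rho^2/2}/(32m)\}$. For $\|v\|=\rho$, let $\tilde\mu_v$ be the law of $(x,y)$ where $y$ is a fair bit and $x\sim\mathcal N((2y-1)v,I_d)$.

Obtain $\mu_v$ by replacing the label with $\mathbf 1[\langle v,x\rangle\ge0]$. This changes the label with probability at most $e^{-\rho^2/2}$. The distribution
$$\mathcal D_v=(1-\alpha)\delta_{(0,1)}+\alpha\mu_v$$
is realizable, where $(0,1)$ denotes the origin labeled $1$.

**The reflection.** Draw $v$ uniformly from the sphere of radius $\rho$, and draw the test example from $\mu_v$. Let
$$v'=v-2\langle v,x\rangle\,x/\|x\|^2 .$$
The joint density of $(v,x)$ is proportional to $e^{-\|x\|^2/2}\cosh\langle v,x\rangle$. So the map $(v,x)\mapsto(v',x)$ preserves the joint law. It flips the label almost surely.

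The map also preserves the event
$$\mathcal E=\big\{|\langle v,x\rangle|\le2\rho^2,\ \ \|x\|\ge\sqrt d/2\big\}.$$
The first condition fails only if a standard Gaussian exceeds $\rho\ge2$ in absolute value. The second fails only if a $\chi^2_{d-1}$ variable is below $d/4$. Our assumptions imply $d>10^6$, so Chebyshev's inequality gives $\Pr[\mathcal E]\ge1/2$.

**The attack.** Since $\eta\le1$, we have $\ln\lambda\ge\eta/9$. On $\mathcal E$,
$$\sigma:=\|v-v'\|\le\frac{8\rho^2}{\sqrt d}=\frac{\eta}{18\rho}\le\frac{\ln\lambda}{2\rho}.$$

Under $\tilde\mu_{v'}$, the log-likelihood ratio $\ln(d\tilde\mu_{v'}/d\tilde\mu_v)$ has law $\mathcal N(\sigma^2/2,\sigma^2)$. It exceeds $\ln\lambda$ with probability at most $e^{-\rho^2/2}$, because $(\ln\lambda)/\sigma-\sigma/2\ge\rho$. Hence $\Delta(\tilde\mu_{v'}\|\tilde\mu_v)\le e^{-\rho^2/2}$.

Accounting for the relabeling in both distributions,
$$\Delta(\mathcal D_{v'}\|\mathcal D_v)\le\alpha(2+\lambda)e^{-\rho^2/2}\le\frac1{8m}.$$
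The same bound holds with $v$ and $v'$ exchanged.

So Lemma 3 applies on $\mathcal E$. Averaging with the reflection symmetry gives
$$\mathbb E_v\,\mathrm{atk}(\mathcal A,\mathcal D_v)\ge\alpha\Pr[\mathcal E]/4\ge\alpha/8 .$$
Some $v$ attains this bound. When $\alpha=1$, the marginal of $\mathcal D_v$ is $\frac12\mathcal N(v,I_d)+\frac12\mathcal N(-v,I_d)$. $\blacksquare$
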